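# Estimating the Effects of Permanent Shocks in Nonlinear Structural VARs, without Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear structural VARs can generate common stochastic trends and support long-run identifying restrictions. But with three or more trends, or a single trend that drifts, the data are not recurrent, and the functions defining the model cannot be consistently estimated without restricting their form. We show that the long-run restrictions, and weighted averages of the impulse responses to the permanent shocks, can nonetheless be estimated nonparametrically at a polynomial rate. The method rests on the fact that the permanent shocks are directly observable just after the series has paused, whatever its level. With $p$ variables, $k$ lags and lag functions of smoothness $s$, our estimator converges at rate $n^{-ks/(2ks+(k-1)p)}$, uniformly over the number of trends and their drift. We also prove that with two or more lags no estimator of the long-run restrictions improves on $n^{-2s/(4s+p)}$. This determines the minimax rate when $k\le2$.

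## 1 Introduction

Since Blanchard and Quah (1989) and King, Plosser, Stock and Watson (1991), a leading way to identify a structural VAR (SVAR) has been to ask which shocks have permanent effects. Duffy and Mavroeidis (2024; henceforth DM) show that this approach survives nonlinearity. They study the additively time-separable model

$$f_0(z_t)=c+\sum_{i=1}^k f_i(z_{t-i})+u_t,\qquad z_t\in\mathbb R^p,\tag{1.1}$$

under a *common row space condition* (CRSC): the map $\pi(z)=\sum_{i=1}^kf_i(z)-f_0(z)$ takes its values in a fixed $r$-dimensional subspace $\operatorname{sp}\alpha$. Given a stability condition, $z_t$ then has $q=p-r$ common trends, driven by $\alpha_\perp^{\top}u_t$. An impulse is transitory exactly when it lies in $\operatorname{sp}\alpha$.

Whether any of this can be learned from data, without a parametric specification, has remained open. DM (fn. 3) point out that the trends need not be recurrent, so that identification need not deliver consistency. They expect that estimation will require restrictions on functional form, and Duffy and Mavroeidis (2026, Rem. 2.4(iv)) repeat the warning.

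The obstacle is real. When $q\ge3$, or when the trends drift, as output does, each bounded region is visited only finitely often. Nonparametric methods for nonstationary series smooth over levels, and so rely on recurrence (Guerre, 2004; Karlsen, Myklebust and Tjøstheim, 2007; Wang and Phillips, 2009). Existing inference for nonlinear cointegrated systems instead takes the form of the nonlinearity as known (Kristensen and Rahbek, 2010; Duffy and Jiao, 2025).

This paper shows that the objects of structural interest can be estimated even though the model cannot. Take $f_0$ to be the identity, and suppose the series has *paused*, so that $z_{t-1}=\dots=z_{t-k}=y$. The CRSC then gives

$$\alpha_\perp^{\top}\Delta z_t=\alpha_\perp^{\top}c+\alpha_\perp^{\top}u_t ,$$

whatever the value of $y$ and the form of the $f_i$. A pause therefore reveals the permanent shocks, once $\operatorname{sp}\alpha$ is known, and comparing different pauses reveals $\operatorname{sp}\alpha$. Approximate pauses keep occurring even along a transient path, because they are events concerning differences.

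We obtain two results.

1. The space $\operatorname{sp}\alpha$, and the responses to the permanent shocks at any fixed horizon, averaged over the levels at which the series pauses, can be estimated at rate
$$\delta_n:=n^{-ks/(2ks+(k-1)p)}\tag{1.2}$$
when the $f_i$ have $s$ bounded derivatives (Theorem 3.1). The estimator needs no knowledge of $q$, the drift or the shock distribution. For every $k$, the rate is faster than the rate $n^{-s/(2s+p)}$ at which one $p$-variate regression function can be estimated from i.i.d. data (Stone, 1982).

2. When $k\ge2$, no estimator of $\operatorname{sp}\alpha$, or of the impact responses, improves on $n^{-2s/(4s+p)}$ (Theorem 4.1). The root-$n$ rate of the linear model is thus unattainable, and (1.2) is exactly the minimax rate for $k\le2$.

Three limitations should be noted. We take $f_0$ to be linear. We do not estimate the dynamic responses to the transitory shocks. And for $k\ge3$ our upper and lower bounds do not meet.

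Several of our tools have precedents.

- Conditioning on regressors that barely move is the "stayers" device of panel data econometrics (Chamberlain, 1982; Honoré and Kyriazidou, 2000; Graham and Powell, 2012).
- Adelman and Enriquez (2004) use revisits to recover the law of an i.i.d. environment from one path of a possibly transient lattice walk.
- When $k=1$, our moment condition is a common feature restriction in the sense of Vahid and Engle (1993).
- Our kernel combines the sparse grids of Smolyak (1963) with the gain in smoothness familiar from quadratic functionals (Bickel and Ritov, 1988; Giné and Nickl, 2008).
- Our lower bound uses a prior made of small random bumps, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Here, however, the bumps feed back into the design.

Section 2 sets out the model. Section 3 presents the estimator and its rate, and Section 4 the limits to estimation. Section 5 concludes. All proofs are in the appendices.

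*Notation.* $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $e_i$ is the $i$th coordinate vector. $\mathcal F_t$ is generated by the data up to date $t$. $C$ denotes a finite constant that may change from line to line, and never depends on $n$ or on the particular model in the class considered.

## 2 Model

### 2.1 Framework

A linear $f_0$ can be removed by premultiplying (1.1) by its inverse. We therefore consider

$$z_t=c+\sum_{i=1}^kf_i(z_{t-i})+u_t,\qquad t=1,\dots,n,\tag{2.1}$$

with given initial values and $f_i(0)=0$. The $u_t$ are i.i.d. with density $\varrho$, mean zero and variance $\Sigma$. Put

$$\pi(z):=\sum_{i=1}^kf_i(z)-z,\qquad \mu(z):=c+\pi(z).$$

If $f_0$ is nonlinear but known, the results may be applied to $f_0(z_t)$, provided the conditions below hold for the transformed model.

### 2.2 High-level assumptions

**Definition 2.1.** Let $s\ge1$ be an integer, $L\ge1$ and $r\in\{0,\dots,p\}$. The model belongs to class $\mathcal C_r=\mathcal C_r(s,L)$ if:

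- **(C.i)** each $f_i$ has Lipschitz derivatives of order $s-1$, and its partial derivatives of orders $1,\dots,s$ are bounded by $L$;
- **(C.ii)** $\varrho$ is $ks$ times continuously differentiable, with $|\partial^a\varrho(u)|\le L(1+\|u\|)^{-p-5}$ for $|a|\le ks$, and $\varrho(u)\ge L^{-1}\exp(-L\|u\|^2)$;
- **(C.iii)** $\pi$ takes values in an $r$-dimensional subspace $\operatorname{sp}\alpha$, and for each unit vector $\lambda\in\operatorname{sp}\alpha$ there is a unit vector $a$ with
$$\lambda^{\top}[\pi(z+xa)-\pi(z)]\ge x/L\qquad\text{for all }z\in\mathbb R^p,\ x\ge0;$$
- **(C.iv)** $\mathbb P\{n^{-1}\sum_{t=1}^n\|\Delta z_t\|>L\}\le L/n$ for all $n$.

We write $\mathcal C$ for the union of the $\mathcal C_r$ over $r$.

**Remark 2.1.** (i). The case $s=1$ includes continuous threshold models, with any number of unknown regimes. Condition (C.ii) admits Gaussian shocks, and Student $t$ shocks with at least five degrees of freedom.

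(ii). Condition (C.iii) is the CRSC together with a rank condition. In a linear VAR it holds, for large $L$, precisely when the matrix $\pi$ has rank $r$.

(iii). We do not require $c\in\operatorname{sp}\alpha$, so the trends may drift. Nothing is assumed about recurrence, stationarity of $\Delta z_t$, or the existence of a scaling limit.

### 2.3 Relationship to the class $\mathcal M_r$

DM's representation theorem applies to the class $\mathcal M_r$ of their Definition 2.1. Membership requires the CRSC, that $c\in\operatorname{sp}\alpha$, and that a certain joint spectral radius be less than one. Our last two conditions follow from theirs.

**Proposition 2.1.** *Suppose that (C.ii) holds, and that (2.1) would belong to $\mathcal M_r$ if $c$ were replaced by zero. Then (C.iii), (C.iv) and the case $s=1$ of (C.i) hold for all sufficiently large $L$.*

### 2.4 Permanent shocks and their impulse responses

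Let $\alpha_\perp$ be an orthonormal basis for the orthogonal complement of $\operatorname{sp}\alpha$, and let $P:=\alpha_\perp\alpha_\perp^{\top}$. Suppose that $u_t$ is a linear transformation of $p$ orthonormal structural shocks, $r$ of which are transitory. The impact vectors of those $r$ shocks span $\operatorname{sp}\alpha$ (DM, Cor. 4.1), so the long-run restrictions are summarised by $P$. The remaining shocks equal

$$\varepsilon_t^{P}:=(\alpha_\perp^{\top}\Sigma\alpha_\perp)^{-1/2}\alpha_\perp^{\top}u_t$$

up to an orthogonal transformation, which is merely a sign when $q=1$.

Write $\mathbb E_y$ for expectation given $z_{t-1}=\dots=z_{t-k}=y$. The response at horizon $h\ge0$, starting from a pause at $y$, is

$$\psi_h(y):=\mathbb E_y[(z_{t+h}-y)u_t^{\top}]\,P .$$

Postmultiplying by $\alpha_\perp(\alpha_\perp^{\top}\Sigma\alpha_\perp)^{-1/2}$ gives the coefficient in a local projection (Jordà, 2005) on $\varepsilon_t^P$. With Gaussian shocks, that coefficient is the expected derivative of $z_{t+h}$ with respect to $\varepsilon^P_t$. See Kolesár and Plagborg-Møller (2024) for its interpretation under other distributions. The impact response $\psi_0(y)=\Sigma P$ does not depend on $y$.

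## 3 Estimation from pauses

After a pause at $y$,

$$\Delta z_t=\mu(y)+u_t,\qquad P\Delta z_t=Pc+Pu_t.\tag{3.1}$$

Thus any two weighted averages of $\mathbb E_y\Delta z_t$ differ by an element of $\operatorname{sp}\alpha$. Moreover, under any weighting of $y$, the covariance between $z_{t+h}-z_{t-1}$ and $P\Delta z_t$ is the corresponding average of $\psi_h(y)$. Exact pauses have probability zero, so we estimate these moments with a kernel.

### 3.1 The kernel

Let $\phi$ be a bounded function supported in the unit ball of $\mathbb R^p$, with $\int\phi=1$ and vanishing moments of orders $1,\dots,s-1$. Put $\phi_l(x):=2^{lp}\phi(2^lx)$, $d_0:=\phi_0$ and $d_l:=\phi_l-\phi_{l-1}$ for $l\ge1$. For a vector $\mathbf l=(l_1,\dots,l_k)$ of non-negative integers, with sum $|\mathbf l|$ and maximum $l^*$, define

$$K_{\mathbf l}(y_1,\dots,y_k):=\int\prod_{j=1}^kd_{l_j}(y_j-y)\,dy,\qquad K:=\sum_{\mathbf l:\ (k+1)|\mathbf l|-kl^*\le kN}K_{\mathbf l},\tag{3.2}$$

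where $2^{-sN}=\delta_n$. The sum is finite. The kernel depends only on the differences between its arguments, and equals one when $k=1$.

### 3.2 Averages over pauses

A *weight* is a smooth, non-negative, compactly supported function $w\not\equiv0$ on $\mathbb R^{p(m+1)}$, for some $m\ge k$. It is applied to the changes preceding a pause:

$$w_t:=w(\Delta z_{t-k},\dots,\Delta z_{t-k-m}).$$

An *outcome* $Y_t$ is a fixed polynomial of degree at most two in $(\Delta z_t,\dots,\Delta z_{t+h})$, or an array of these. With sums taken over $2k+m<t\le n-h$, let

$$\hat S_w(Y):=\frac1n\sum_tK(z_{t-1},\dots,z_{t-k})\,w_tY_t,\qquad \hat E_w(Y):=\hat S_w(Y)/\hat S_w(1),$$

with the ratio set to zero if its denominator vanishes.

To describe what these estimate, put $t_0:=t-k-m-1$. Let $\Lambda_{w,t}(y)$ be the value at $(y,\dots,y)$ of the continuous density of the measure

$$B\mapsto\mathbb E[w_t\mathbf 1\{(z_{t-1},\dots,z_{t-k})\in B\}\mid\mathcal F_{t_0}].$$

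Then $\Lambda_w:=n^{-1}\sum_t\Lambda_{w,t}\ge0$ is the weighted intensity with which the series pauses at each level during the sample. Define

$$S_w(Y):=\int\Lambda_w(y)\,\mathbb E_yY_t\,dy,\qquad E_w(Y):=S_w(Y)/S_w(1).$$

Fix any weight $w_0$ with $w_0(0)>0$. The average response that we estimate is

$$\Psi_h:=\frac{\int\Lambda_{w_0}(y)\psi_h(y)\,dy}{\int\Lambda_{w_0}(y)\,dy}.\tag{3.3}$$

### 3.3 The estimator and its rate

To span $\operatorname{sp}\alpha$, we compare pauses that follow moves in opposite directions. Let $\varphi$ be a smooth probability density supported in the unit ball. For $a$ in a finite symmetric set $\mathcal A$ of unit vectors, let

$$w_a(x_0,\dots,x_m):=\varphi(x_0-Ta)\prod_{i=1}^mm^p\varphi(mx_i).\tag{3.4}$$

This selects a quiet spell followed by a move close to $Ta$.

Let $\hat H$ be the matrix with columns $\hat E_{w_a}(\Delta z)-\hat E_{w_{-a}}(\Delta z)$, for $a\in\mathcal A$. Let $\hat P$ be the orthogonal projection onto the eigenvectors of $\hat H\hat H^{\top}$ whose eigenvalues are at most one. With $Y_t=z_{t+h}-z_{t-1}$, put

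$$\hat\Psi_h:=\big[\hat E_{w_0}(Y\Delta z^{\top})-\hat E_{w_0}(Y)\hat E_{w_0}(\Delta z)^{\top}\big]\hat P .$$

**Theorem 3.1.** *There are $\mathcal A$, $T$ and $m$, depending only on $(p,k,L)$, such that for every $h\ge0$ and all sufficiently large $n$,*

$$\sup_{\mathcal C}\ \mathbb E\min\big\{1,\ \|\hat P-P\|^2+\|\hat\Psi_h-\Psi_h\|^2\big\}\le C\delta_n^2 .$$

**Remark 3.1.** (i). Projections of different ranks are at distance one. Hence $\operatorname{rk}\hat P=q$ with probability at least $1-C\delta_n^2$.

(ii). By (C.ii), $\Sigma$ is uniformly positive definite, and $\alpha_\perp^{\top}\Sigma\alpha_\perp=\alpha_\perp^{\top}\Psi_0\alpha_\perp$. The responses to the normalised shocks $\varepsilon_t^P$ are therefore estimated at the same rate, up to the choice of basis $\alpha_\perp$.

(iii). The target $\Psi_h$ is random for $h\ge1$, because responses depend on the state and the states visited depend on the sample. Its weights are non-negative, although the kernel is not.

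(iv). Although a pause is an event of codimension $p(k-1)$, the rate never falls below $n^{-s/(2s+p)}$. This is due to additive separability, which makes the relevant densities $s$ times differentiable in each lag simultaneously.

(v). The weights (3.4) are designed to guarantee a rank condition throughout $\mathcal C$, and are conservative. The proof applies to any weights for which the conclusions of Lemma A.3 hold.

## 4 The limits to estimation

The next result shows that the loss of the root-$n$ rate is unavoidable. Its second part confirms DM's concern about estimating the model itself.

**Theorem 4.1.** *Let $1\le r\le p-1$, and let $L$ be sufficiently large.*

*(i) If $k\ge2$, there is a $c_*>0$ such that, for all large $n$ and every estimator $\tilde P$,*

$$\sup_{\mathcal C_r}\ \mathbb P\big\{\|\tilde P-P\|\ge c_*n^{-2s/(4s+p)}\big\}\ge3/8 .$$

*The same bound holds for estimators of $\Psi_0=\Sigma P$. If $k=1$, both bounds hold with $n^{-1/2}$ as the rate.*

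*(ii) For any $y\ne0$, no estimator of $f_1(y)$ is consistent at every model in $\mathcal C_r$.*

*Both parts remain true if the shocks are restricted to be Gaussian. If $q\ge3$, they remain true if the models are further restricted to $\mathcal M_r$, and so have no drift.*

**Corollary 4.1.** *Under the conditions of Theorem 4.1, the minimax rate over $\mathcal C_r$ for the long-run restrictions and the impact responses is $n^{-1/2}$ if $k=1$, and $n^{-2s/(4s+p)}$ if $k=2$. The estimator of Section 3 attains it.*

For a bivariate model with two Lipschitz lag functions and a drifting trend, the rate is thus exactly $n^{-1/3}$.

The lower bound arises as follows. A transient path seldom comes very close to itself, so a small, rapidly oscillating nonlinearity acts on it like fresh noise. That noise enters at two successive lags, and hence mimics a moving average error. A suitable moving average cancels an autoregressive factor that tilts $\operatorname{sp}\alpha$. Only near-coincidences in the path can expose the cancellation, and their frequency determines the rate.

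## 5 Conclusion

The common row space condition, introduced by DM to make long-run identification possible, also makes it possible to estimate without recurrence. It renders the permanent shocks observable after a pause, so that their effects can be estimated while the lag functions remain unknown. The minimax rate for $k\ge3$, a limiting distribution theory, and the treatment of an unknown nonlinear $f_0$ remain open.

## A Auxiliary lemmas

**Lemma A.1.** *The kernel $K$ vanishes unless $\|y_j-y_k\|\le2$ for all $j$. Moreover:*

*(i) Suppose $F$ vanishes unless $\|y_k-y^\circ\|\le R$. Suppose also that its derivatives $\partial_{y_1}^{a_1}\cdots\partial_{y_k}^{a_k}F$ with $\max_j|a_j|\le s$ are continuous, and bounded by one wherever $\max_j\|y_j-y^\circ\|\le R+2$. Then, with $C$ depending on $R$,*

$$\Big|\int KF-\int F(y,\dots,y)\,dy\Big|\le C\delta_n.$$

*(ii) For every $y_k$, $\int K^2\,dy_1\cdots dy_{k-1}\le Cn\delta_n^2$.*

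**Lemma A.2.** *For each weight $w$ and outcome $Y$, uniformly over $\mathcal C$,*

$$\|S_w(Y)\|\le C,\qquad \mathbb E\|\hat S_w(Y)-S_w(Y)\|^2\le C\delta_n^2.$$

Let $H$ be defined as $\hat H$ is, with $E_w$ in place of $\hat E_w$.

**Lemma A.3.** *There are $\mathcal A,T,m$, depending only on $(p,k,L)$, and a $c_1>0$, such that the following hold with probability at least $1-C/n$, uniformly over $\mathcal C$ and for all large $n$:*

*(i) $S_w(1)\ge c_1$ for $w=w_0$ and for each $w=w_a$;*

*(ii) the columns of $H$ lie in $\operatorname{sp}\alpha$, and $\|H^{\top}\lambda\|\ge2$ for every unit vector $\lambda\in\operatorname{sp}\alpha$.*

## B Proofs of auxiliary lemmas

**Proof of Lemma A.1.** The support claim is immediate. When $k=1$, both parts follow from $K=1$, so let $k\ge2$.

Put $g:=kl^*-|\mathbf l|=\sum_j(l^*-l_j)$. The index set in (3.2) is $\{|\mathbf l|\le N+g/k\}$. At most $(1+g)^k$ indices share given values of $|\mathbf l|$ and $g$.

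(i). We have

$$\int K_{\mathbf l}F=\int\!\!\int F(y+x_1,\dots,y+x_k)\prod_jd_{l_j}(x_j)\,dx\,dy ,$$

where only $\|y-y^\circ\|\le R+1$ contributes. For $l\ge1$, $d_l$ annihilates polynomials of degree below $s$, has bounded $L^1$ norm, and is supported in a ball of radius $2^{1-l}$. Applying Taylor's formula with integral remainder in each $x_j$ having $l_j\ge1$ gives $|\int K_{\mathbf l}F|\le C2^{-s|\mathbf l|}$.

Summing over $\mathbf l\in\{0,\dots,M\}^k$ replaces each $d_{l_j}$ by $\phi_M$. Letting $M\to\infty$ shows that the sum over all $\mathbf l$ is $\int F(y,\dots,y)\,dy$. The error is therefore at most

$$C\sum_{g\ge0}(1+g)^k\sum_{i>N+g/k}2^{-si}\le C2^{-sN}.$$

(ii). By translation invariance, the integral of $K_{\mathbf l}^2$ is the same whichever of its $k$ arguments is held fixed. Fix an argument $j^*$ with $l_{j^*}=l^*$. Minkowski's inequality gives

$$\|K_{\mathbf l}\|_2\le\|d_{l^*}\|_1\prod_{j\ne j^*}\|d_{l_j}\|_2\le C2^{p(|\mathbf l|-l^*)/2}=C2^{p[(k-1)|\mathbf l|-g]/(2k)} .$$

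Summing first over $|\mathbf l|\le N+g/k$, and then over $g$,

$$\|K\|_2\le C2^{p(k-1)N/(2k)}\sum_{g\ge0}(1+g)^k2^{-pg/(2k^2)}\le C2^{p(k-1)N/(2k)}.$$

Finally, $2^{p(k-1)N/k}=n\delta_n^2$ by (1.2). ∎

**Proof of Lemma A.2.** We may take $Y$ to be scalar. Let $X_t:=K(z_{t-1},\dots,z_{t-k})w_tY_t$. Condition on $\mathcal F_{t-k-1}$, and write $y_j=z_{t-j}$, $y^\circ=y_{k+1}$ and $\nu=\|\mu(y^\circ)\|$. Then $\mathbb E[X_t\mid\mathcal F_{t-k-1}]=\int KF$, where

$$F(y_1,\dots,y_k)=w_t\cdot\prod_{j=1}^k\varrho\Big(y_j-c-\sum_{i=1}^kf_i(y_{j+i})\Big)\cdot G(y_1,\dots,y_k),$$

and $G$ is the conditional expectation of $Y_t$ given the last $k$ observations. Because $w$ has compact support and $m\ge k$, $F$ vanishes unless $y_k,\dots,y_{2k}$ are within a fixed distance of $y^\circ$.

We now bound the derivatives of $F$. Regard the $y_j$ and the vectors $f_i(y_j)$, for $j\le k$, as free variables, ranging within a fixed distance of $y^\circ$ and $f_i(y^\circ)$ respectively. Each argument of $\varrho$ above is $-\mu(y^\circ)+O(1)$. So the derivatives of the product, up to order $ks$, are bounded by $C(1+\nu)^{-p-5}$.

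Next,

$$G=\int Y_t\prod_{j=0}^h\varrho\Big(z_{t+j}-c-\sum_{i=1}^kf_i(z_{t+j-i})\Big)\,dz_t\cdots dz_{t+h}.$$

The free variables enter only through the polynomial $Y_t$, and as additive shifts in the arguments of $\varrho$. Differentiate under the integral, and then change variables from the $z_{t+j}$ to the shocks; this change has unit Jacobian. Since the $f_i$ are Lipschitz,

$$\|\Delta z_{t+j}\|\le C\Big(1+\nu+\sum_{i=0}^h\|u_{t+i}\|\Big),\qquad 0\le j\le h.$$

By (C.ii), the derivatives of $G$ up to order $ks$ are thus bounded by $C(1+\nu)^2$. Likewise, the conditional expectation of $Y_t^2$ is at most $C(1+\nu)^4$.

It follows that $F$ is a function of the free variables whose derivatives up to order $ks$ are bounded, uniformly in $\nu$. Now substitute $f_i(y_j)$, which depends on $y_j$ alone. By the chain rule and (C.i), the mixed derivatives in Lemma A.1(i) are bounded by $C$. If the $s$th derivatives of $f_i$ exist only almost everywhere, we first mollify $f_i$ in this substitution and then pass to the limit.

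Applying Lemma A.1(i) and taking expectations given $\mathcal F_{t_0}$,

$$\Big|\mathbb E[X_t\mid\mathcal F_{t_0}]-\int\Lambda_{w,t}(y)\mathbb E_yY_t\,dy\Big|\le C\delta_n .$$

The integral is bounded by $C$, which proves the first claim.

The bound on $Y_t^2$ and Lemma A.1(ii) give $\mathbb EX_t^2\le Cn\delta_n^2$. The variables $X_t-\mathbb E[X_t\mid\mathcal F_{t_0}]$ are uncorrelated at distances exceeding $k+m+h$. Their average therefore has second moment at most $C\delta_n^2$, which proves the second claim. ∎

**Proof of Lemma A.3.** By (C.iv) and Chebyshev's inequality,

$$n^{-1}\sum_{t\le n}(\|\Delta z_t\|+\|u_t\|)\le C_1$$

with probability at least $1-C/n$. We work on this event.

Call $t_0$ *calm* if $\|\Delta z_i\|+\|u_i\|\le4kC_1$ for $t_0-k+2\le i\le t_0+1$. For large $n$, at least $n/2$ of the dates in the sum defining $\Lambda_w$ have $t_0$ calm. At a calm date, the last $k-1$ changes are bounded. So is $\nu_t:=\|\mu(z_{t_0})\|$, by (2.1) at date $t_0+1$.

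(i). The mass $W_t:=\int\Lambda_{w,t}$ is the integral of $w$ against a product of $m+k$ values of $\varrho$. These correspond to the $m+1$ changes on which $w$ depends, followed by $k-1$ zero changes. At calm dates all their arguments are bounded, so $W_t$ is bounded below by (C.ii). This proves (i), for any fixed weights.

(ii). The first claim follows from (3.1). For the second, take $w=w_a$, which is a probability density. On its support, the first $m$ steps stay within distance one of $z_{t_0}$. Hence there are constants $\varrho_->0$ and $C_2$, independent of $m$ and $T$, and a $c(T)>0$, independent of $m$, such that:

- at calm dates, $W_t\ge c(T)\varrho_-^m$;
- at all dates, $W_t\le L^{2k-1}[C_2/(1+\nu_t)]^{m-k+1}$.

The second bound holds because the shocks at steps $k,\dots,m$ equal $-\mu(z_{t_0})+O(1)$.

Choose $R$ with $C_2/(1+R)\le\varrho_-/2$. Whenever $\nu_t>R$, we have $\nu_tW_t\le L^{2k-1}C_2(\varrho_-/2)^{m-k}$. Therefore

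$$\frac{\sum_t\nu_tW_t}{\sum_tW_t}\le R+\frac{C2^{-m}}{c(T)}\le R+1,\tag{B.1}$$

once $m$ is large enough, given $T$.

Let $L'$ be a Lipschitz constant for $\pi$, depending only on $(p,k,L)$. Take $\mathcal A$ to be a symmetric $1/(2LL')$-net of the unit sphere. Given a unit vector $\lambda\in\operatorname{sp}\alpha$, (C.iii) yields an $a\in\mathcal A$ with

$$\pm\lambda^{\top}[\pi(z\pm Ta)-\pi(z)]\ge T/(2L)\qquad\text{for all }z.$$

The function $\Lambda_{w_{\pm a},t}$ is supported within distance two of $z_{t_0}\pm Ta$. By (3.1) and (B.1),

$$\pm\lambda^{\top}E_{w_{\pm a}}(\Delta z)\ge T/(2L)-2L'-R-1.$$

Since $R$ depends on neither $T$ nor $m$, we may choose $T$ to make the right side at least one, and then choose $m$ to ensure (B.1). The corresponding entry of $H^{\top}\lambda$ is then at least two. ∎

## C Proofs of main results

### C.1 Proof of Proposition 2.1

We use the following from DM (Definition 2.1, Remark 2.2(ii), and Theorem 3.1 and its proof). For a model in $\mathcal M_r$ with $f_0$ the identity and $c=0$, the $f_i$ are Lipschitz and $\pi=\alpha\theta$. There is a state $\mathbf z_t\in\mathbb R^{kp}$, with first block $z_t$, such that for every shock sequence

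$$\Delta\mathbf z_t=\boldsymbol\alpha\,\Xi(\mathbf z_{t-1})+\mathbf u_t .$$

Here $\mathbf u_t$ is $u_t$ padded with zeros, and the first $r$ entries of $\Xi(\mathbf z)$ are $\theta(z)$. Any increment of $\Xi$ satisfies $\Xi(\mathbf z)-\Xi(\mathbf z')=\boldsymbol\beta^{\top}(\mathbf z-\mathbf z')$ for some $\boldsymbol\beta$ in a compact set $\mathcal B$. The joint spectral radius of $\{I+\boldsymbol\beta^{\top}\boldsymbol\alpha:\boldsymbol\beta\in\mathcal B\}$ is below one, and so $\Xi(\mathbf z_t)$ follows an exponentially stable autoregression.

Apply this with shocks $c+u_t$. Exponential stability gives

$$n^{-1}\sum_{t\le n}\|\Delta z_t\|\le C\Big(1+n^{-1}\sum_{t\le n}\|u_t\|\Big),$$

and (C.iv) follows from Chebyshev's inequality.

For (C.iii), let $D$ lie in the closed convex hull of the Jacobians of $\Xi$. For each vector $v$, we have $Dv=\boldsymbol\beta^{\top}v$ for some $\boldsymbol\beta$ in the convex hull of $\mathcal B$. Taking convex hulls preserves the joint spectral radius (Jungers, 2009, Prop. 1.8), so $\boldsymbol\beta^{\top}\boldsymbol\alpha$ is invertible for every such $\boldsymbol\beta$. Taking $v=\boldsymbol\alpha x$ shows that $D\boldsymbol\alpha$ is injective, and hence invertible. Thus $D$ has full row rank.

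It follows that every matrix in the closed convex hull $\mathcal D$ of the Jacobians of $\theta$ has rank $r$. For a unit vector $\lambda\in\operatorname{sp}\alpha$, the compact convex set $\{D^{\top}\alpha^{\top}\lambda:D\in\mathcal D\}$ therefore excludes the origin. By compactness, its distance from the origin exceeds some $c_2>0$ not depending on $\lambda$.

Let $a$ be the direction of its nearest point. Then the derivative of $\lambda^{\top}\pi$ in direction $a$ is at least $c_2$ almost everywhere. Integrating along lines gives (C.iii). ∎

### C.2 Proof of Theorem 3.1

Let $Z$ be the largest of the errors $\|\hat S_w(Y)-S_w(Y)\|$, over the finitely many weights and outcomes used. By Lemma A.2, $\mathbb EZ^2\le C\delta_n^2$.

Fix a small constant $c_3>0$. Outside an event of probability at most $C\delta_n^2$, both $Z\le c_3$ and the conclusions of Lemma A.3 hold. In that case every $\hat E_w(Y)$ is within $CZ$ of $E_w(Y)$, which is bounded. In particular, $\|\hat H-H\|\le CZ\le1/2$.

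The matrix $H$ has $r$ singular values of at least two, and the rest are zero. Hence $\hat P$ has rank $q$, and $\|\hat H^{\top}\hat P\|\le\|\hat H-H\|$. Since $\|H^{\top}x\|\ge2\|(I-P)x\|$ for all $x$, and the two projections have equal rank,

$$\|\hat P-P\|=\|(I-P)\hat P\|\le\tfrac12\|H^{\top}\hat P\|\le\|\hat H-H\|\le CZ .$$

Finally, (3.1) and $\mathbb E_yu_t=0$ give, for $Y_t=z_{t+h}-z_{t-1}$,

$$\big[E_{w_0}(Y\Delta z^{\top})-E_{w_0}(Y)E_{w_0}(\Delta z)^{\top}\big]P=\Psi_h .$$

So $\|\hat\Psi_h-\Psi_h\|\le CZ$ as well. ∎

### C.3 Proof of Theorem 4.1

Write $z=(\tau,\xi)\in\mathbb R^q\times\mathbb R^r$, and let $J:=\operatorname{diag}(I_q,0)$. Let $b=0$ if $q\ge3$, and otherwise let $b=e_1\in\mathbb R^p$. Define

$$\epsilon_t:=z_t-b-Jz_{t-1}.$$

Take $z_{-1}=0$ and $z_0=b$, and set $\epsilon_t=0$ for $t\le0$. Under the baseline law $\mathbb P_0$, the $\epsilon_t$ are i.i.d. $N(0,I_p)$ for $t\ge1$. This is a linear model in $\mathcal C_r$, with projection $P_0=J$, in which $\tau_t$ is a transient random walk.

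**Part (ii).** Add to $f_1$ a small, smooth, compactly supported function that takes values in $\operatorname{sp}e_{q+1}$, vanishes at zero, and is nonzero at $y$. The new model is in $\mathcal C_r$, and the law of $\{\tau_t\}$ is unchanged.

Under either model, only finitely many factors in the likelihood ratio differ from one, almost surely. The two laws of the infinite path are therefore equivalent. Convergence in probability under one implies it under the other, so no estimator of $f_1(y)$ is consistent under both.

**Part (i), $k=1$.** Add $-\kappa n^{-1/2}\xi_{1,t-1}$ to the equation for $\tau_{1t}$. This moves $P$ by an amount of order $\kappa n^{-1/2}$, at a Kullback–Leibler cost of at most $C\kappa^2$. The argument in Step 5 below then applies.

**Part (i), $k\ge2$.** The proof has five steps. Let

$$\ell:=n^{-1/(4s+p)},\qquad\eta:=\kappa\ell^s,$$

where $\kappa>0$ is small. Constants $C$ do not depend on $\kappa$. Fix an integer $M>4+p/s$, so that $n\eta^M\to0$.

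*Step 1: the alternatives.* Let $\chi$ be smooth and supported in $(-1,1)^p$, with $\sum_{x\in\mathbb Z^p}\chi(\cdot-x)^2=1$. Let the $\gamma_x$ be i.i.d., bounded and symmetric, with the same first $M$ moments as a standard normal. Gauss–Hermite quadrature supplies such a law. Put

$$g(z):=\sum_{x\in\mathbb Z^p}\gamma_x\chi(z/\ell-x).$$

Then $g$ is bounded, and each $g(z)$ has standard normal moments up to order $M$. Call two points *close* if they are within $2\ell$ in the maximum norm. The values of $g$ at points that are not close involve disjoint sets of the $\gamma_x$.

Define

$$v_1:=\eta e_1,\qquad v_0:=\eta[e_{q+1}-(1-\eta^2)e_1],\qquad\Theta:=-v_1v_0^{\top},$$

$$\Sigma_1:=I-v_0v_0^{\top}-(1-\|v_0\|^2)v_1v_1^{\top}.$$

For each realisation of $g$, consider the model

$$\epsilon_t=\Theta\epsilon_{t-1}+v_0g(z_{t-1})+v_1g(z_{t-2})+u_t,\qquad u_t\sim N(0,\Sigma_1).\tag{C.1}$$

This has the form (2.1). Up to constants, $f_1(z)=(J+\Theta)z+v_0g(z)$ and $f_2(z)=-\Theta Jz+v_1g(z)$, and the other $f_i$ vanish. Hence

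$$\pi(z)=(I-\Theta)(J-I)z+(v_0+v_1)[g(z)-g(0)].$$

Now $(I-\Theta)e_{q+1}=e_{q+1}+\eta^2e_1=(v_0+v_1)/\eta$, and $\Theta e_i=0$ for $i>q+1$. So the CRSC holds, with

$$\operatorname{sp}\alpha=\operatorname{sp}\{e_{q+1}+\eta^2e_1,e_{q+2},\dots,e_p\}.$$

The associated projection $P_1$ does not depend on $g$. By applying each difference to $e_{q+1}$, we see that for large $n$,

$$\|P_1-P_0\|\ge\eta^2/4,\qquad\|\Sigma_1P_1-P_0\|\ge\eta^2/4.\tag{C.2}$$

The derivatives of $\eta g$ of orders $1,\dots,s$ are at most $C\kappa$. For small $\kappa$ and large $L$, conditions (C.i)–(C.iii) therefore hold, with $a=-\lambda$ in (C.iii). Condition (C.iv) follows from $\|\epsilon_t\|\le\frac12\|\epsilon_{t-1}\|+C+\|u_t\|$.

If $b=0$, the intercept $(v_0+v_1)g(0)$ lies in $\operatorname{sp}\alpha$. Also, the matrices in DM's stability condition are within $C\kappa$ of the single baseline matrix, whose spectral radius is zero. So these models then belong to $\mathcal M_r$. The same perturbation argument covers the models used for part (ii) and for $k=1$.

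Let $\mathbb P_1$ be the law of the sample when $g$ is drawn at random. Let $D_t$ be the log ratio of the conditional density of $\epsilon_t$ given the past under $\mathbb P_1$ to that under $\mathbb P_0$. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=-\sum_{t=1}^n\mathbb E_0D_t,$$

where $\mathbb E_0$ now denotes expectation under $\mathbb P_0$. Put $B_t:=1+\sum_{i=t-M}^t\|\epsilon_i\|$. Call $t$ *clean* if $t>M+1$ and none of $z_{t-M},\dots,z_{t-1}$ is close to any earlier point of the path. This event is $\mathcal F_{t-1}$-measurable.

*Step 2: clean dates.* We claim that at a clean date,

$$|D_t|\le C\eta^MB_t^{2M}.\tag{C.3}$$

Hold the observed path fixed. Under the prior, the variables $G_i:=g(z_i)$, for $t-M\le i<t$, are independent of each other and of all earlier values of $g$ on the path. They appear only in the equations (C.1) dated $t-M+1,\dots,t$. The only other value of $g$ in those equations is $G_{t-M-1}$.

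The predictive density of $\epsilon_t$ is therefore a mixture, over the bounded value of $G_{t-M-1}$, of the predictive densities computed from these $M$ equations alone. It suffices to prove (C.3) with $G_{t-M-1}$ fixed.

Treat $\eta$ as a free parameter, with the laws of the $G_i$ held fixed. The log predictive density is a difference of two terms of the form $\log\mathbb E\exp Q_\eta$. Here $Q_\eta$ is a Gaussian log-likelihood, and the expectation is over the $G_i$. Since the $G_i$ are bounded, each derivative of $Q_\eta$ in $\eta$, up to order $M$, is at most $CB_t^2$. The $M$th derivative of $\log\mathbb E\exp Q_\eta$ is a polynomial in tilted moments of these derivatives, and so is at most $CB_t^{2M}$.

It remains to show that the Taylor coefficients of $D_t$ at $\eta=0$, of order below $M$, vanish. Each $G_i$ enters multiplied by $\eta$, so these coefficients involve only moments of order below $M$. We may therefore compute them as if the $G_i$ were standard normal.

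In that case, suppose that given the data before date $i$,

$$G_{i-2}\sim N\big(v_0^{\top}\epsilon_{i-1}+a,\ 1-\|v_0\|^2+a'\big).$$

By the definitions of $\Theta$ and $\Sigma_1$, the predictive law of $\epsilon_i$ is $N(v_1a,\Omega)$, where $\Omega:=I+a'v_1v_1^{\top}$. Its covariance with $G_{i-1}$ is $v_0$. Gaussian conditioning shows that $G_{i-1}$ has a law of the same form at the next date, with $(a,a')$ replaced by

$$\big(v_0^{\top}(\Omega^{-1}-I)\epsilon_i-v_0^{\top}\Omega^{-1}v_1a,\ \ v_0^{\top}(I-\Omega^{-1})v_0\big).$$

For fixed data, $(a,a')$ is initially $O(1)$, and each update shrinks it by a factor $O(\eta^2)$. After $M-1$ updates it is $O(\eta^{2M-2})$. The log ratio of the predictive density to the $N(0,I)$ density is then $O(\eta^M)$. This proves (C.3).

*Step 3: all dates.* Let $U_i:=1+\sum_{j=i}^{\min(i+2,t)}\|\epsilon_j\|$, and

$$X_t:=1+\sum_{i<t}U_i\,\mathbf 1\{z_i\text{ is close to }z_{t-1}\text{ or }z_{t-2}\}.$$

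We claim that

$$|D_t|\le C\eta B_t^2,\qquad|D_t|\le C\eta^2B_t^2X_t.\tag{C.4}$$

Put $\zeta:=v_0g(z_{t-1})+v_1g(z_{t-2})$, so that $\|\zeta\|\le C\eta$. Since $\Theta$ and $\Sigma_1-I$ are $O(\eta^2)$, Hoeffding's lemma gives

$$D_t=\log\mathbb E_{\rm post}\exp(\epsilon_t^{\top}\zeta)+O(\eta^2B_t^2)=\epsilon_t^{\top}\mathbb E_{\rm post}\zeta+O(\eta^2B_t^2),$$

where $\mathbb E_{\rm post}$ is the posterior expectation given $\mathcal F_{t-1}$. The first bound in (C.4) follows.

At most $2^{p+1}$ of the $\gamma_x$ enter $\zeta$. Take one of them, and condition on all other coefficients of $g$. The log-likelihood is quadratic in $\gamma_x$. Only equations dated one or two periods after a visit to the support of its bump involve $\gamma_x$, so the linear coefficient is at most $C\eta X_t$ in absolute value.

The prior is symmetric and bounded, and the quadratic term preserves symmetry. Hence $|\mathbb E_{\rm post}\gamma_x|\le C\eta X_t$, and $\|\mathbb E_{\rm post}\zeta\|\le C\eta^2X_t$. This gives the second bound.

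Since $\mathbb E_0[\exp D_t\mid\mathcal F_{t-1}]=1$ and $\exp x-1-x\le x^2\exp|x|$, (C.4) implies

$$-\mathbb E_0[D_t\mid\mathcal F_{t-1}]\le C\eta^4\,\mathbb E_0\big[B_t^4X_t^2\exp(C\eta B_t^2)\mid\mathcal F_{t-1}\big].\tag{C.5}$$

*Step 4: dates that are not clean.* For $t\le M+1$ we have $X_t\le CB_t$, so the expectation of (C.5) is at most $C\eta^4$. For $t>M+1$, we show that

$$\mathbb E_0\big[\mathbf 1\{t\text{ not clean}\}B_t^4X_t^2\exp(C\eta B_t^2)\big]\le C\ell^p.\tag{C.6}$$

Put $t':=t-M-1$ and $\omega(x):=(1+\|x\|)^{-q-1}$. Define the $\mathcal F_{t'}$-measurable variables

$$U^*:=1+\max_{i\le t'}\frac{\|\epsilon_i\|}{\log(3+t'-i)},\qquad V:=\sum_{i=-1}^{t'}\log(3+t'-i)\,\omega(\tau_i-\tau_{t'}).$$

Suppose $z_i$ is close to $z_j$, with $i\le t'<j<t$. Then $\|\tau_i-\tau_{t'}\|\le CB_t$, and so

$$1\le CB_t^{q+1}\omega(\tau_i-\tau_{t'}).\tag{C.7}$$

Also $U_i\le CB_tU^*\log(3+t'-i)$ for $i\le t'$. It follows that $X_t\le CB_t^{q+2}U^*V$.

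Bound the indicator in (C.6) by a sum, over $t'<j<t$ and $i<j$, of the indicators that $z_j$ is close to $z_i$. Insert (C.7) in the terms with $i\le t'$. Given the variables dated before $j$, each such event confines $\epsilon_j$ to a cube of volume $(4\ell)^p$.

For large $n$, the joint density of $(\epsilon_{t'+1},\dots,\epsilon_t)$, multiplied by $\exp(C\eta B_t^2)$ and any fixed power of $B_t$, is at most a constant times the $N(0,2I)$ density. The conditional expectation of the integrand in (C.6), given $\mathcal F_{t'}$, is therefore at most $C\ell^p(U^*)^2V^3$.

All moments of $U^*$ are bounded uniformly in $t'$, by a union bound. The same holds for $V$, as we now verify. Its term with $i=-1$ is at most a constant times its term with $i=0$. The remaining terms are $\log(3+j)\,\omega(R_j)$, where $R_j:=\tau_{t'-j}-\tau_{t'}$ is a Gaussian random walk.

- If $b\neq0$, every $L^d$ norm of $\omega(R_j)$ is $O((1+j)^{-q-1})$, and Minkowski's inequality applies.
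- If $b=0$, then $q\ge3$. Since $\omega$ is bounded and integrable, $\sup_x\mathbb E_0\,\omega(x+R_j)\le C(1+j)^{-3/2}$. Expanding the $d$th power, ordering the indices and using the Markov property,
$$\mathbb E_0V^d\le C\sum_{j_1,\dots,j_d\ge0}\log^d(3+j_1+\dots+j_d)\prod_{i=1}^d(1+j_i)^{-3/2}<\infty .$$

This proves (C.6).

*Step 5: conclusion.* By (C.3), (C.5) and (C.6),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C(n\eta^M+\eta^4+n\eta^4\ell^p)=C\kappa^4+o(1).$$

For small $\kappa$ and large $n$ this is at most $1/8$. By Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is then at most $1/4$.

By (C.2), any estimator of $P$, or of $\Sigma P$, errs by at least $\eta^2/8$ with probability at least $3/8$ under either $\mathbb P_0$ or $\mathbb P_1$. Since $\mathbb P_1$ is a mixture of models in $\mathcal C_r$ that share the same $P$ and $\Sigma$, this also occurs under some model in $\mathcal C_r$. As $\eta^2=\kappa^2n^{-2s/(4s+p)}$, the result follows. ∎

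Corollary 4.1 follows from Theorems 3.1 and 4.1, since (1.2) equals $n^{-1/2}$ when $k=1$ and $n^{-2s/(4s+p)}$ when $k=2$.
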